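# Softmax Attention Can Use a Shared Signal Without an MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wu and Bartlett (2024) studied in-context linear regression with $M$ examples in dimension $d$ and a prior mean of size $s$. They showed that linear attention pays an error of order $s^2/M$, which a linear MLP removes. We ask whether this gap belongs to attention or to its linearization.

For the softmax layer from which their model was derived, we prove that one head has such a gap and many heads do not. Many heads reach the excess risk of the best linear Transformer block, up to a factor $1+O(M^{-1/2})$ and a term that is exponentially small in $M$, uniformly in $s$. This is possible because the layer masks the query's value but not its key.

If the key is masked too, a scaling symmetry restores the gap for every attention nonlinearity and any number of heads. For softmax, the gap is then $(2+o(1))s^2/(Md)$ as $M,d\to\infty$. A query bias removes it completely, and polylogarithmically many heads in $s$ are then necessary and sufficient to keep the risk bounded.

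## 1 Introduction

Transformers can solve a new task from examples placed in their prompt, an ability called *in-context learning* (ICL). Linear regression with a Gaussian prior is the standard test case (Garg et al., 2022). When the prior is centered, the best layer of *linear self-attention* (LSA) performs one preconditioned gradient step from the origin (Ahn et al., 2023).

Zhang, Wu and Bartlett (2024), henceforth ZWB, gave the prior a non-zero mean $\beta^*$, which models a signal shared by all tasks. Write $s=\|\beta^*\|_H$, where $H$ is the feature covariance. A *linear Transformer block* (LTB) is an LSA layer followed by a linear MLP. It can start its gradient step at $\beta^*$, so its optimal risk does not depend on $s$. LSA alone is worse by at least $2s^2/(3(M+1))$.

Both models are obtained by deleting the nonlinearities from a softmax block. We put the softmax back and ask whether the MLP is still needed. One might expect so. The model must output $\beta^{*\top}x$ on a query $x$, but the query's value is masked and the layer has no biases, positional encodings or special tokens. Each head returns only a weighted sum of random context tokens.

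**Our contributions.** We show that this expectation is wrong, and identify what causes the gap.

- One softmax head has excess risk at least $s^2/(2M+1)$. With many heads, the same layer nearly matches the best LTB for every $\beta^*$. For signals of size polynomial in $M$, it needs only $O(\log^3M)$ heads, whatever the dimension.
- If the query's key is also masked, every bias-free attention layer has a gap of order $s^2/(Md)$, for any nonlinearity and any number of heads. For softmax we find the sharp leading constant.
- A query bias makes the gap exactly zero under either mask, given enough heads. As $s\to\infty$, bounded risk requires $(\log s)^{1/2-o(1)}$ heads, even with unbounded weights, and $O(\log^2s)$ heads suffice.

**Paper organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 treats the softmax layer of ZWB, Section 5 treats masks and biases, and Section 6 counts heads. Section 7 lists what remains open. Proofs are in the appendices.

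**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|g\|=(\mathbb E g^2)^{1/2}$ for a random variable $g$. The $L^2$ closure of a class $\mathcal F$ is $\overline{\mathcal F}$. The derivative in direction $v$ is $\partial_v$. The letters $C,c$ denote positive absolute constants unless subscripted.

## 2 Related Works

**ICL with a shared signal.** ZWB is the closest work. Xie et al. (2025) extend its negative message to multi-head linear attention. They show that heads beyond $d+1$ do not help, and repair the model by writing an initial guess into the query token. Cui et al. (2024) study softmax attention with a non-zero prior mean. For one head, and for a particular two-head family, they find large-$M$ losses that grow like $s^2/M$. To our knowledge, no earlier result removes this dependence using masked attention alone. In time-series forecasting, Zhou et al. (2025) prove a gap for linear attention at every depth. Like their proof, our proof of Theorem 6.1 varies the radius of a Gaussian prompt.

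**Softmax attention and gradient descent.** The difference of two nearly uniform softmax heads acts like centered linear attention (von Oswald et al., 2023; He et al., 2025). We use this device for the task-specific part of the prediction. Theorem 5.1 shows that imitating linear attention cannot also handle the shared part.

**Attention in place of an MLP.** Huben and Morris (2023) implement MLP neurons by heads in which each token attends to itself and to an added bias token. Hu et al. (2025) obtain universal approximation after augmenting the input. Neither resource is available here.

**Techniques.** The view of attention as the gradient of log-sum-exp appears in Ramsauer et al. (2021). Integrating over temperature is the classical method of thermodynamic integration (Gelman and Meng, 1998). Two of our lower bounds are Cramér–Rao arguments. Lower bounds against generalized attention were proved for a different problem by Amsel et al. (2024). Appendix F uses polynomials with prescribed roots and small coefficients to control exponential sums, an idea used by Chen et al. (2016).

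## 3 Preliminaries

**Model input.** The token matrix $E$ has context columns $z_i=(x_i,y_i)\in\mathbb R^{d+1}$ for $i=1,\dots,M$, followed by the query column $z_0=(x,0)$. We set $y_0=0$ and $Z=(z_1,\dots,z_M)$.

**A softmax attention layer.** Before linearizing, ZWB define the layer
$$E\mapsto E+W_P^\top W_VE\,\mathrm{diag}(1,\dots,1,0)\,\mathrm{softmax}\big((W_KE)^\top W_QE\big).$$
We normalize the softmax over keys, as usual. The prediction is the label entry of the query column.

For a set $\mathcal I$ of visible keys and $q\in\mathbb R^{d+1}$, put
$$p_i(q)=\frac{\exp(q^\top z_i)}{\sum_{j\in\mathcal I}\exp(q^\top z_j)},\qquad F(q)=\sum_{i=1}^Mp_i(q)\,z_i .$$
A layer with $h$ heads predicts
$$f=\sum_{j=1}^hv_j^\top F(a_j+Q_jx),\qquad v_j,a_j\in\mathbb R^{d+1},\quad Q_j\in\mathbb R^{(d+1)\times d}.$$
The vectors $a_j$ are query biases. We consider the following classes.

- $\mathcal V_h$ (*value mask*) has $\mathcal I=\{0,\dots,M\}$ and all $a_j=0$. The layer of ZWB is $\mathcal V_1$.
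- $\mathcal K_h$ (*key mask*) has $\mathcal I=\{1,\dots,M\}$ and all $a_j=0$, as in He et al. (2025).
- $\mathcal V_h^+$ and $\mathcal K_h^+$ are the same classes with arbitrary $a_j$.

The subscript $\infty$ denotes the union over finite $h$. Because of the residual connection, appending a linear MLP adds an arbitrary linear function of $x$ to the prediction. We write $\mathcal F+\mathrm{MLP}$ for the resulting class.

**Linear regression tasks with a shared signal.**

**Assumption 3.1.** The variables $\tilde\beta\sim N(\beta^*,\Psi)$, $x,x_i\sim N(0,H)$ and $\varepsilon,\varepsilon_i\sim N(0,\sigma^2)$ are independent. The labels are $y=\tilde\beta^\top x+\varepsilon$ and $y_i=\tilde\beta^\top x_i+\varepsilon_i$. We assume $H\succ0$, $s=\|\beta^*\|_H>0$ and $\tau^2:=\mathrm{tr}(H\Psi)+\sigma^2>0$.

Throughout, we write
$$b=\beta^{*\top}x,\qquad\theta=\tilde\beta-\beta^*,\qquad r_i=y_i-\beta^{*\top}x_i .$$

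**ICL risk.** The excess risk is
$$\mathcal E(f)=\mathbb E(f-y)^2-\sigma^2=\|f-b-\theta^\top x\|^2,$$
and $\mathcal E(\mathcal F)=\inf_{f\in\mathcal F}\mathcal E(f)$. Our benchmark is the best gradient step with a learned initialization and a learned matrix stepsize. By ZWB's Theorem 5.2, it is
$$f^*=b+\frac1M\sum_{i=1}^Mr_i\,x^\top\Gamma^*x_i,\qquad \mathcal E^*:=\mathcal E(f^*)=\sum_{j=1}^d\frac{\phi_j(\phi_j+\tau^2)}{(M+1)\phi_j+\tau^2}.$$
Here $\phi_j$ are the eigenvalues of $H^{1/2}\Psi H^{1/2}$, and $\Gamma^*$ is given in Appendix A. Note that $\mathcal E^*\ge\mathrm{tr}(H\Psi)/(M+1)$.

ZWB show that $\mathcal E^*$ is the optimal LTB excess risk when $\operatorname{rank}\Psi\ge2$ (their Theorem 5.3). It is also nearly Bayes optimal at bounded signal-to-noise ratio (their Section 6).

## 4 Many Softmax Heads Replace the MLP

With one head, the conclusion of ZWB survives the softmax.

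**Theorem 4.1 (One head).** Under Assumption 3.1, every $f\in\mathcal V_1^+\cup\mathcal K_1^+$ satisfies
$$\mathcal E(f)\ge\frac{s^2+\mathrm{tr}(H\Psi)}{2M+1}.$$

Appendix B contains the proof. Our main result shows that the conclusion fails for many heads.

**Theorem 4.2 (Many heads).** Under Assumption 3.1, the following hold.

(a) For every $\beta^*$,
$$\sqrt{\mathcal E(\mathcal V_\infty)}\le\Big(1+\sqrt{3/M}\Big)\sqrt{\mathcal E^*}+2^{1-M/2}\,\tau\,\min\Big\{1,\,3\sqrt{\tau/s}\Big\}.$$

(b) If $0<\delta<1/2$ and $h\ge C\log(2M)\log^2(M/\delta)$, then
$$\sqrt{\mathcal E(\mathcal V_h)}\le\Big(1+\sqrt{3/M}\Big)\sqrt{\mathcal E^*}+\delta(s+\tau)+(M+1)2^{-M/2}s .$$

Appendix C contains the proof. The last term in (a) tends to zero as the shared signal grows, whereas the gap for linear attention tends to infinity.

To illustrate (b), suppose that $M\geq 2$, $s\le M^{10}\tau$ and $\mathrm{tr}(H\Psi)\ge\tau^2/M$. Taking $\delta=M^{-12}$ shows that $O(\log^3M)$ heads reach excess risk $(1+O(M^{-1/2}))\mathcal E^*$. None of these bounds depends explicitly on $d$.

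**Heads recover the masked value.** Without a mask, $F$ would be a gradient field. The value mask removes one term, and that term can be read from the curl of $F$. Let $e_y=(0,\dots,0,1)$ and $e_\beta=(\beta^*,0)$.

**Lemma 4.3 (Curl identity).** Under the value mask, for every $q$,
$$e_y^\top\partial_{e_\beta}F(q)-e_\beta^\top\partial_{e_y}F(q)=b\,\partial_{e_y}p_0(q).$$

*Proof.* Let $K(q)=\log\sum_{j=0}^M\exp(q^\top z_j)$, so that $F=\nabla K-p_0z_0$. The terms involving $K$ cancel because its Hessian is symmetric. The rest follows from $e_y^\top z_0=0$ and $e_\beta^\top z_0=b$. ∎

Pairs of nearby heads compute derivatives of $F$. Summing such pairs over many temperatures integrates the right side and gives $b$ times a change in $p_0$. At $q=0$ we have $p_0=1/(M+1)$. At the other end of the path, $p_0=0$ except with probability $2^{-M}$. Outside that event, the random context cancels exactly.

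## 5 The Gap Is a Scaling Symmetry

Call a predictor *score-based* if it has the form
$$f=\sum_{j=1}^h\sum_{i=1}^MA_{ij}(S)\,v_j^\top z_i,\qquad S=\big(z_i^\top Q_jx\big)_{1\le i\le M,\ 1\le j\le h},$$
for arbitrary measurable functions $A_{ij}$. This covers multi-head linear, ReLU and sigmoid attention, as well as $\mathcal K_\infty$. Every such predictor satisfies
$$f(\lambda Z,x/\lambda)=\lambda f(Z,x)\qquad(\lambda>0).\tag{1}$$
The shared term $b$ instead scales like $1/\lambda$. This mismatch alone forces a gap.

**Theorem 5.1 (A gap for every nonlinearity).** Under Assumption 3.1, every score-based $f$ satisfies
$$\mathcal E(f)\ge\mathcal E_{\mathrm{Bayes}}+\frac{2s^2}{(M+1)(d+1)+3},$$
where $\mathcal E_{\mathrm{Bayes}}$ is the smallest excess risk of any predictor. For softmax with the key mask,
$$\frac{2s^2}{(M+1)(d+1)+3}\le\mathcal E(\mathcal K_\infty)-\mathcal E(\mathcal K_\infty+\mathrm{MLP})\le\frac{2s^2}{(M-1)d+2}.$$

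Appendix D contains the proof. The two bounds agree up to a factor $1+O(1/M+1/d)$ for $M\ge2$.

The class $\mathcal V_\infty$ escapes (1) because its denominator contains the query's own score, which scales like $\lambda^{-2}$. Linearization discards the denominator and so creates the symmetry.

**A query bias closes the gap.** A bias also breaks (1), and it gives a second exact identity. For $n$ distinct scores $k_i$ and weights $\pi_i(t)\propto e^{tk_i}$,
$$\int_0^\infty t\,\mathrm{Var}_{\pi(t)}(k)\,dt=\log n .$$
Indeed, the integrand is minus the derivative of the entropy of $\pi(t)$. Two biased heads compute the integrand times any linear function of $x$, and the integral does not depend on the context.

**Theorem 5.2 (No gap with a query bias).** Suppose that Assumption 3.1 holds and $M\ge2$. Let $\mathcal F_h$ be $\mathcal V_h^+$ or $\mathcal K_h^+$. Then
$$\mathcal E(\mathcal F_\infty)=\mathcal E(\mathcal F_\infty+\mathrm{MLP}).$$
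Moreover, if $0<\delta<1/2$ and $h\ge C\log(2M)\log^2(M/\delta)$, then
$$\sqrt{\mathcal E(\mathcal F_h)}\le\Big(1+\sqrt{3/M}\Big)\sqrt{\mathcal E^*}+\delta(s+\tau).$$

Appendix E contains the proof.

## 6 How Many Heads Are Needed

No fixed number of heads works for all shared signals. The next theorem puts no restriction on the weights, which matters because our constructions use large weights that cancel.

**Theorem 6.1 (Finitely many heads).** Under Assumption 3.1, every $f\in\mathcal V_h^+\cup\mathcal K_h^+$ satisfies
$$\mathcal E(f)\ge s^2\exp\big(-C_{M,d}\,h^2\log(2h)\big).$$

Appendix F contains the proof. Combining it with Theorem 5.2, with $\delta$ proportional to $1/s$, gives the following.

**Corollary 6.2.** Fix $M\ge2$, $d$, $H$, $\Psi$, $\sigma$ and a level $\mathcal E_0>(1+\sqrt{3/M})^2\mathcal E^*$. Let $h^*$ be the least number of biased softmax heads that reaches excess risk $\mathcal E_0$, under either mask. As $s\to\infty$,
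$$h^*=\Omega\Big(\sqrt{\log s/\log\log s}\Big)\qquad\text{and}\qquad h^*=O(\log^2s).$$

**Comparison with prior works.** For linear attention, extra heads stop helping at $d+1$ (Xie et al., 2025), and Theorem 5.1 shows that the risk then remains quadratic in $s$. For biased softmax attention, the coefficient of $s^2$ decays at least exponentially in $\sqrt h$.

## 7 Concluding Remarks

The benefit of the MLP found by ZWB extends to every score-based attention layer. It does not extend to the multi-head version of their own softmax layer, or to softmax attention with query biases. Several questions remain.

**Training.** Our results concern approximation. We do not show that gradient descent finds the cancelling heads, so there is no conflict with the GPT2 experiment of ZWB.

**Exact head counts.** The exponent in Corollary 6.2 lies between $1/2$ and $2$, and we have not determined it. For $\mathcal V_h$, we give no explicit upper bound on the number of heads once $s/\tau$ exceeds roughly $2^{M/2}$. We also do not know whether the exponentially small term in Theorem 4.2(a) is necessary.

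## A Variable Transformation and Technical Lemmas

All our classes are invariant under an invertible linear change of the features. We may therefore take $H=I$ and $\Psi=\mathrm{diag}(\phi_j)$. Then
$$\Gamma^*=\mathrm{diag}(\gamma_j),\qquad\gamma_j=\frac{M\phi_j}{(M+1)\phi_j+\tau^2}\le1,\qquad\mathcal E^*=\frac1M\sum_j\gamma_j(\phi_j+\tau^2).$$

Put $u=b/s\sim N(0,1)$ and $e_r=e_y-e_\beta$. Thus $e_r^\top z_i=r_i$ for $i\ge1$, and $e_r^\top z_0=-b$.

Write $\varepsilon_i=\sigma\xi_i$ with $\xi_i\sim N(0,1)$. The vector $\Xi=(x_i,\xi_i)_{i\le M}$ is standard Gaussian in dimension $N=M(d+1)$. Given $\tilde\beta$, the context $Z$ is linear in $\Xi$.

Given $\tilde\beta$, the labels $y_i$ are independent $N(0,\nu^2)$ variables, where $\nu^2=|\tilde\beta|^2+\sigma^2$. We have $\nu\ge|\tilde\beta^\top\beta^*|/s$, and $\tilde\beta^\top\beta^*/s$ is Gaussian with mean $s$. Whatever its variance, such a variable has density at most $1/(2s)$ on $[-s/2,s/2]$. Hence
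$$\mathbb P(\nu\le\eta s)\le\eta\quad(0<\eta\le1/2),\qquad\mathbb E\nu^2=s^2+\tau^2.\tag{2}$$
In particular, $y_0,\dots,y_M$ are almost surely distinct.

Below, $\mathcal F_h$ is any of the four softmax classes. We use repeatedly that $\mathcal E(\overline{\mathcal F_h})=\mathcal E(\mathcal F_h)$, and that linear combinations of an element of $\overline{\mathcal F_h}$ and an element of $\overline{\mathcal F_{h'}}$ lie in $\overline{\mathcal F_{h+h'}}$.

**Lemma A.1 (Derivatives).** Let $q,q'$ be linear functions of $x$, or affine functions if biases are allowed. For every fixed $v$, we have $v^\top\partial_{q'}F(q)\in\overline{\mathcal F_2}$.

*Proof.* The quotient $v^\top(F(q+\eta q')-F(q))/\eta$ belongs to $\mathcal F_2$. Everywhere, $|\partial_{q'}F|\le2|q'|\max_i|z_i|^2$, and the tokens have moments of all orders. Dominated convergence applies as $\eta\to0$. ∎

**Lemma A.2 (The task-specific part).** Some $g\in\overline{\mathcal F_2}$ satisfies $\|g-\theta^\top x\|\le(1+\sqrt{3/M})\sqrt{\mathcal E^*}$.

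*Proof.* Let $q'=(\Gamma^*x,0)$, and let $\bar k$ be the mean of $q'^\top z_i$ over $i\in\mathcal I$. Write $\bar r,\bar x$ for the means over the context. By Lemma A.1, $\overline{\mathcal F_2}$ contains
$$g=\frac{|\mathcal I|}{M}\,e_r^\top\partial_{q'}F(0)=(f^*-b)-\bar r\,\bar k .$$
It suffices to show that $\|\bar r\bar k\|^2\le3\mathcal E^*/M$.

Under the key mask, $\bar k=\bar x^\top\Gamma^*x$. Under the value mask, $\bar k=(M\bar x^\top\Gamma^*x+x^\top\Gamma^*x)/(M+1)$.

Let $G=\sum_j\gamma_j$. Then $G\le M$ and $\tau^2G/M\le\mathcal E^*$. Gaussian fourth moments, computed given $\theta$, yield
$$\|\bar r\,\bar x^\top\Gamma^*x\|^2=\sum_j\frac{\gamma_j^2(\tau^2+2\phi_j)}{M^2}\le\frac{2\mathcal E^*}M,$$
$$\|\bar r\,x^\top\Gamma^*x\|^2=\frac{\tau^2}M\Big(G^2+2\sum_j\gamma_j^2\Big)\le(M+2)\mathcal E^*.$$
These two variables are orthogonal, since one is odd in $x$ and the other is even. Finally, $(M+2)/(M+1)^2\le1/M$. ∎

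**Lemma A.3 (Quadrature over temperatures).** Suppose $n=|\mathcal I|\ge2$. Take either $k_i=y_i/s$ for all $i\in\mathcal I$, or $k_i=uy_i/s$ for all $i\in\mathcal I$. Let $\pi_i(t)=e^{tk_i}/\sum_{j\in\mathcal I}e^{tk_j}$, and let $\varphi(t)$ be one coordinate of $\pi(t)$ or its entropy.

For $0<\delta<1/2$, there are at most $C\log(2M)\log^2(M/\delta)$ deterministic nodes $t_j>0$ and weights $\omega_j$ such that
$$\Big\|\,b\,\Big(\sum_j\omega_j\varphi'(t_j)-\varphi(\infty)+\varphi(0)\Big)\Big\|\le\delta(s+\tau).$$

*Proof.* **Step 1: extend to a sector.** Put $D_i=\max_jk_j-k_i$, $\ell=\log(4n)$ and $\vartheta=\arctan(1/\ell)$. Let $t$ be complex with $|\arg t|\le\vartheta$ and $a=\operatorname{Re}t>0$.

In the sum $\sum_ie^{-tD_i}$, one term equals $1$. Every term with $aD_i\le\ell$ has argument in $[-1,1]$, and so has positive real part. The remaining terms have total modulus at most $1/4$. Thus the sum has real part at least $3/4$, and $|\pi_i(t)|\le\frac43e^{-aD_i}$.

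With $X_i=tD_i$, the function $t\varphi'(t)$ equals
$$\pi_i\Big(\sum_j\pi_jX_j-X_i\Big)\qquad\text{or}\qquad\Big(\sum_j\pi_jX_j\Big)^2-\sum_j\pi_jX_j^2 .$$
It is therefore analytic in the sector. Since $|X_i|\le\sqrt2\,aD_i$,
$$|t\varphi'(t)|\le Cn\sum_{i:D_i>0}\min\{aD_i,\,1/(aD_i)\}.\tag{3}$$

**Step 2: apply the trapezoidal rule.** We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose that $\psi$ is analytic in the strip $|\operatorname{Im}\zeta|<\vartheta$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $B$ on every horizontal line in the strip. Then, for all $\Delta>0$,
$$\Big|\Delta\sum_{j\in\mathbb Z}\psi(j\Delta)-\int_{\mathbb R}\psi\Big|\le\frac{2B}{e^{2\pi\vartheta/\Delta}-1}.$$

By (3), this applies to $\psi(\zeta)=e^\zeta\varphi'(e^\zeta)$ with $B=Cn^2$. The integral is $\varphi(\infty)-\varphi(0)$. For $0<\eta<1/2$, the choice $\Delta=c/(\log n\cdot\log(n/\eta))\le1$ makes the error at most $\eta$. Set $t_j=e^{j\Delta}$ and $\omega_j=\Delta t_j$.

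**Step 3: truncate.** Let $T=e^{J\Delta}$. For $D>0$, summing geometric series gives
$$\Delta\sum_{|j|>J}\min\Big\{t_jD,\frac1{t_jD}\Big\}\le\min\Big\{4,\frac{D+1/D}T\Big\}\le4T^{-1/4}\big(D^{1/4}+D^{-1/4}\big).$$
We can ensure $T\ge(Cn/\eta)^4$ with $J=O(\log n\cdot\log^2(n/\eta))$. By (3), the rule with $|j|\le J$ then has error at most
$$\eta\Big(1+\sum_{i\ne j}\big(|k_i-k_j|^{1/4}+|k_i-k_j|^{-1/4}\big)\Big).$$

**Step 4: average.** Given $\tilde\beta$, each difference $y_i-y_j$ is $N(0,\nu^2)$ or $N(0,2\nu^2)$, independently of $u$. By (2),
$$\mathbb E(\nu/s)^{-1/2}\le C,\qquad\mathbb E(\nu/s)^{1/2}\le(1+\tau/s)^{1/2}.$$
Hence $\|b\,|k_i-k_j|^{\pm1/4}\|\le C(s+\tau)$ for both choices of scores. Taking $\eta=c\delta/n^2$ finishes the proof. ∎

## B Proof of Theorem 4.1

**Step 1: reduce to the scores.** Condition on $\tilde\beta$ and $x$, and put $y^*=\tilde\beta^\top x$. The prediction is
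$$f=\sum_{i=1}^Mp_iV_i,\qquad p_i=\frac{e^{k_i}}{w+\sum_{j=1}^Me^{k_j}}.$$
Here $w\ge0$ is a constant and the pairs $(k_i,V_i)$ are i.i.d. centered Gaussians.

Let $\kappa^2=\mathrm{Var}(k_i)$. If $\kappa=0$, then $f$ has mean zero and $\mathbb E(f-y^*)^2\ge y^{*2}$. Otherwise $\mathbb E[f\mid k]=\alpha m$ for a constant $\alpha$, where $m=\sum_ip_ik_i$. By Jensen's inequality, it suffices to bound $\mathbb E(\alpha m-y^*)^2$ from below.

**Step 2: bound the variance.** Gaussian integration by parts gives
$$\mu:=\mathbb Em=\kappa^2\sum_i\mathbb E\,p_i(1-p_i)\ge0 .$$
Since $\sum_ip_i\le1$, Cauchy–Schwarz gives
$$k^\top\nabla m=m+\sum_ip_ik_i^2-m^2\ge m .$$
Integrating by parts again,
$$\mu\le\mathbb E[k^\top\nabla m]=\mathbb E\big[m\,(|k|^2/\kappa^2-M)\big]\le\sqrt{2M\,\mathrm{Var}(m)}.$$
Therefore
$$\mathbb E(\alpha m-y^*)^2\ge(\alpha\mu-y^*)^2+\frac{(\alpha\mu)^2}{2M}\ge\frac{y^{*2}}{2M+1}.$$
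Removing the conditioning and using $\mathbb Ey^{*2}=s^2+\mathrm{tr}\,\Psi$ completes the proof. ∎

## C Proof of Theorem 4.2

By Lemma A.2 and the triangle inequality, it suffices to approximate $b$.

**Step 1: compute the curl.** Fix a matrix $Q$ and let $q_t=Qx+tue_y$. This is linear in $x$, as are $ue_y$ and $ue_\beta$. Lemmas 4.3 and A.1 give
$$b\,\frac d{dt}p_0(q_t)=e_y^\top\partial_{ue_\beta}F(q_t)-e_\beta^\top\partial_{ue_y}F(q_t)\in\overline{\mathcal V_4}.\tag{4}$$

**Step 2: integrate.** The left side of (4) is continuous in $t$ and is bounded by $|bu|\max_i|y_i|\in L^2$. Its Riemann sums therefore converge in $L^2$. It follows that $b\,(p_0(q_0)-p_0(q_T))\in\overline{\mathcal V_\infty}$ for every $T$. Now
$$p_0(q_T)=\Big(1+\sum_{i=1}^M\exp\big((Qx)^\top(z_i-z_0)+Tuy_i\big)\Big)^{-1}.$$
As $T\to\infty$, this tends almost surely to the indicator of $I=\{uy_i<0\text{ for all }i\ge1\}$, an event that does not depend on $Q$. Hence
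$$b\,\big(p_0(Qx)-1_I\big)\in\overline{\mathcal V_\infty}\qquad\text{for every }Q.\tag{5}$$

**Step 3: cancel the indicator.** Subtract (5) with $Qx=Tue_r$ from (5) with $Q=0$. This gives
$$b\,\Big(\frac1{M+1}-p_0(Tue_r)\Big)\in\overline{\mathcal V_\infty}.$$
We have $e_r^\top(z_i-z_0)=r_i+b$, which is almost surely non-zero. So $p_0(Tue_r)$ tends almost surely to the indicator of
$$A=\{\operatorname{sign}(b)\,r_i<-|b|\text{ for all }i\ge1\}.$$
Consequently,
$$b-(M+1)\,b\,1_A\in\overline{\mathcal V_\infty}.\tag{6}$$

**Step 4: bound the error.** Given $\theta$ and $b$, the $r_i$ are independent $N(0,\tau_\theta^2)$ variables, where $\tau_\theta^2=|\theta|^2+\sigma^2$. By log-concavity, the standard normal tail at $z\ge0$ is at most $\frac12e^{-3z/4}$. Thus
$$\mathbb P(A\mid\theta,b)\le2^{-M}e^{-a|b|},\qquad a=\frac{3M}{4\tau_\theta}.$$

The function $b^2e^{-a|b|}$ has maximum $4/(ea)^2$ and integral $4/a^3$. The density of $b$ is at most $1/(s\sqrt{2\pi})$. Also, $\mathbb E\tau_\theta^2=\tau^2$ and $\mathbb E\tau_\theta^3\le(\mathbb E\tau_\theta^4)^{3/4}\le3^{3/4}\tau^3$. Together these give
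$$\|b\,1_A\|^2\le2^{-M}M^{-2}\tau^2\min\{1,\,9\tau/s\}.$$
Part (a) follows from (6) and $M+1\le2M$.

**Step 5: use finitely many heads.** Take $Q=0$ and $\varphi(t)=p_0(tue_y)$, so that $\varphi(0)=1/(M+1)$ and $\varphi(\infty)=1_I$. Apply Lemma A.3 with $k_i=uy_i/s$ and accuracy $\delta/(M+1)$. The function
$$-(M+1)\sum_j\omega_j\,b\,\varphi'(t_j)$$
is then within $\delta(s+\tau)$ of $b-(M+1)b1_I$ in $L^2$. By (4), it is a limit of layers with four heads per node.

Given $x$ and $\tilde\beta$, the labels $y_i$ are independent and symmetric. Hence $\|b1_I\|=2^{-M/2}s$, which proves (b). ∎

## D Proof of Theorem 5.1

**Step 1: separate the shared part.** We may assume $f\in L^2$. The map $(\theta,\xi)\mapsto(-\theta,-\xi)$ preserves the joint law. It fixes $x$ and acts on each context token by the linear map
$$U(x_i,y_i)=(x_i,\,2\beta^{*\top}x_i-y_i).$$
Let $f_\pm=\frac12\big(f(Z,x)\pm f(UZ,x)\big)$. Under this map, $f_+-b$ is even and $f_--\theta^\top x$ is odd. They are therefore orthogonal, and
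$$\mathcal E(f)=\|f_+-b\|^2+\mathcal E(b+f_-).\tag{7}$$

**Step 2: differentiate the symmetry.** The function $f_+$ satisfies (1). So $bf_+$ is unchanged by $(\Xi,x)\mapsto(\lambda\Xi,x/\lambda)$.

Let $L_\lambda$ be the likelihood ratio of the scaled pair with respect to the original pair. Then $\mathbb E[f_+bL_\lambda]$ is constant in $\lambda$. The map $\lambda\mapsto bL_\lambda$ is differentiable in $L^2$ at $\lambda=1$, with derivative $bD$, where
$$D=(|\Xi|^2-N)-(|x|^2-d).$$
Hence $\mathbb E[f_+bD]=0$.

Weighting by $u^2$ turns the law of $|x|^2$ into $\chi^2_{d+2}$. It follows that
$$\mathbb E[b^2D]=-2s^2,\qquad\|bD\|^2=s^2(2N+2d+8).$$
By Cauchy–Schwarz, $2s^2=\mathbb E[(f_+-b)\,bD]\le\|f_+-b\|\,\|bD\|$. Therefore
$$\|f_+-b\|^2\ge\frac{2s^2}{N+d+4}=\frac{2s^2}{(M+1)(d+1)+3}.$$

With (7), this proves the first claim. The class $\mathcal K_\infty$ is a vector space that is preserved by $U$. So $f\in\mathcal K_\infty$ implies $b+f_-\in\mathcal K_\infty+\mathrm{MLP}$, which proves the lower bound in the second claim.

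**Step 3: prove the upper bound.** Let $m=(M-1)d$ and $W=\sum_{i=1}^M|x_i-\bar x|^2\sim\chi^2_m$. Let $e_1,\dots,e_d$ be the feature coordinate vectors in $\mathbb R^{d+1}$. By Lemma A.1,
$$bW=M\sum_{j=1}^de_j^\top\partial_{be_j}F(0)\in\overline{\mathcal K_\infty}.$$
This function is even, and $\|bW/(m+2)-b\|^2=2s^2/(m+2)$.

If $f\in\mathcal K_\infty+\mathrm{MLP}$, then $f_-\in\mathcal K_\infty$, because linear functions of $x$ are even. The identity (7) holds for every $L^2$ predictor. It shows that $f_-+bW/(m+2)$ has excess risk at most $\mathcal E(f)+2s^2/(m+2)$. ∎

## E Proof of Theorem 5.2

Take $k_i=y_i/s$ for $i\in\mathcal I$, and let $\varphi(t)$ be the entropy of $\pi(t)$. With $n=|\mathcal I|$, we have almost surely
$$\varphi(0)=\log n,\qquad\varphi(\infty)=0,\qquad\varphi'(t)=-t\,\mathrm{Var}_{\pi(t)}(k).$$

Since $y_0=0$, both masks give $e_y^\top F(te_y/s)=s\sum_{i\in\mathcal I}\pi_i(t)k_i$. Let $\ell(x)$ be a linear function. Apply Lemma A.1 with the constant $q=te_y/s$ and with $q'=\ell(x)e_y/s$. It gives
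$$\ell(x)\,\varphi'(t)=-\frac ts\,e_y^\top\partial_{q'}F(q)\in\overline{\mathcal F_2}.$$

Use the nodes of Lemma A.3 with accuracy $\delta\log2$, and put
$$R=-\frac1{\log n}\sum_j\omega_j\varphi'(t_j).$$
Then $\|bR-b\|\le\delta(s+\tau)$, and $bR$ is a limit of layers with two heads per node. Adding the function from Lemma A.2 proves the second claim.

The variable $R$ is independent of $x$, so $\|\ell R-\ell\|=(\|\ell\|/s)\,\|bR-b\|$. This tends to zero with $\delta$. Hence $\overline{\mathcal F_\infty}$ contains every linear function of $x$, which proves the first claim. ∎

## F Proof of Theorem 6.1

We show that on every ray of contexts there is a scale at which the layer is far from constant.

**Lemma F.1.** Let $m=hM$ and $\eta=(2m)^{-160m^2}$. Let
$$g(t)=t\sum_{j=1}^h\frac{\sum_{i=1}^M\alpha_{ij}e^{a_{ij}t}}{w_j+\sum_{i=1}^Me^{a_{ij}t}},$$
with real $\alpha_{ij},a_{ij}$ and $w_j\ge0$. For every real $y^*$,
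$$\int_\eta^1(g(t)-y^*)^2\,dt\ge\frac{\eta\,y^{*2}}{16}.$$

*Proof.* **Step 1: clear the denominators.** Put $n=(M+1)^h\le2^m$ and $L=(2m)^{20m}\ge8192\,n^7$. Write $g=tP/D$, where $D$ is the product of the denominators. The function $P$ is an exponential sum with exponents in
$$\mathcal A=\Big\{\sum_ja_{i_jj}:\ 0\le i_j\le M\Big\},\qquad a_{0j}=0,\qquad|\mathcal A|\le n .$$

Let $D_*(t)=\prod_j\max\{w_j,\,e^{t\max_{i\ge1}a_{ij}}\}$. For $t>0$ we have $D_*\le D\le nD_*$. Each factor of $D_*$ switches between its two forms at most once. Between switches, $D_*$ is a multiple of a single exponential with exponent in $\mathcal A$.

**Step 2: find an unused scale.** Let $\Lambda$ be the set of non-zero combinations of the $m$ numbers $a_{ij}$ with coefficients in $\{-1,0,1\}$. It contains every non-zero difference of elements of $\mathcal A$. Consider the $3m+1$ windows $(L^{-2l-2},L^{-2l}]$ for $l=0,\dots,3m$.

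At most $2m$ windows contain a point $1/|\lambda|$ with $\lambda\in\Lambda$. Otherwise, choosing every other such window would give $\lambda_0,\dots,\lambda_m\in\Lambda$ with $|\lambda_{k+1}|>L^2|\lambda_k|$. By Cramer's rule, their $m+1$ coefficient vectors satisfy a non-trivial integer relation with coefficients of size at most $m!$. The $\lambda_k$ satisfy the same relation. This is impossible: since $L^2>m\cdot m!$, its last non-zero term exceeds all the others combined.

At most $h\le m$ windows contain a switch of $D_*$. So some window contains neither kind of point. Rescale $t$ so that this window becomes $(1/L,L]$.

On the window, a constant multiple of $P/D_*$ agrees with an exponential sum $G$ that has at most $n$ terms and satisfies
$$|g(t)|/t\le|G(t)|\le n\,|g(t)|/t.\tag{8}$$
Each exponent $\mu$ of $G$ is either *fast*, meaning $|\mu|\ge L$, or *slow*, meaning $|\mu|<1/L$.

**Step 3: annihilate the fast terms.** Let $T_aG(t)=G(t+a)$. The operator
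$$1-e^{-|\mu|/(2n)}\,T_{\operatorname{sign}(\mu)/(2n)}$$
annihilates $e^{\mu t}$. Write the product of these operators over the fast exponents as $1+A$. Then $A$ is a combination of shifts of length at most $1/2$. The absolute values of its coefficients sum to at most
$$(1+e^{-L/(2n)})^n-1\le\frac1{100n}.$$

**Step 4: annihilate the slow terms.** Let $\varrho=1-1/n$ and
$$R(z)=(1-z)\,\frac{1-(\varrho z)^{n^2}}{1-\varrho z}.$$
This is a polynomial of degree $n^2$ with $R(0)=1$ and $R(1)=0$. On the unit circle, $|1-\varrho z|^2\ge\varrho|1-z|^2$. So there
$$|R(z)|\le\varrho^{-1/2}(1+e^{-n})\le(1+1/n)^2.$$
By the maximum principle, $|R(z)|\le(1+1/n)^2\max\{1,|z|\}^{n^2}$ for all $z$.

Put $\Delta=400n^4$ and expand
$$\prod_{\mu\text{ slow}}R(ze^{-\mu\Delta})=1+\sum_{k=1}^{n^3}d_kz^k .$$
On the unit circle, this product has modulus at most $e^2e^{n^3\Delta/L}\le e^3$. Hence $|d_k|\le e^3$. The operator $1+\sum_kd_kT_{k\Delta}$ annihilates every slow term.

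**Step 5: compare intervals.** The two operators commute, so their product annihilates $G$. That is,
$$G=-AG-\sum_{k=1}^{n^3}d_k(1+A)\,T_{k\Delta}G .$$
When $t\in[1,2]$, every evaluation on the right lies in $[1/2,L]$. Let $Y$ be the supremum of $\|g\|_{L^2(J)}$ over unit intervals $J\subset[1/2,L]$. By (8),
$$\tfrac12\|g\|_{L^2[1,2]}\le\|G\|_{L^2[1,2]}\le\frac{2nY}{100n}+n^3e^3\cdot1.01\cdot\frac{nY}\Delta\le\frac Y4 .$$

Suppose that $\|g-y^*\|_{L^2(J)}<|y^*|/4$ for all such $J$. Then
$$\tfrac34|y^*|<\|g\|_{L^2[1,2]}\le\tfrac12Y\le\tfrac58|y^*|,$$
a contradiction. So some $J$ has $\int_J(g-y^*)^2\ge y^{*2}/16$. In the original scale, $J$ lies in $[\eta,1]$ and has length at least $L^{-6m-2}\ge\eta$. ∎

*Proof of Theorem 6.1.* Condition on $\tilde\beta$, $x$ and $\Xi/|\Xi|$. As a function of $t=|\Xi|$, the prediction has the form in Lemma F.1. Under the key mask $w_j=0$, and under the value mask $w_j=\exp((a_j+Q_jx)^\top z_0)$. The target $y^*=\tilde\beta^\top x$ does not depend on $t$.

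The radius $t$ has the $\chi_N$ distribution, whose density on $[\eta,1]$ is at least $c_N\eta^{N-1}$. Lemma F.1 therefore gives
$$\mathcal E(f)\ge\frac{c_N\,\eta^N}{16}\,\mathbb Ey^{*2}\ge\frac{c_N}{16}\,(2hM)^{-160Nh^2M^2}\,s^2 .$$
Since $N=M(d+1)$, this is the stated bound. ∎
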